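# Exact Minimax Risk and Optimal Validation Sampling in Periodic Nonparametric Regression with Ordinary Smooth Measurement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact asymptotic minimax mean integrated squared error for nonparametric regression with $d$ mismeasured and $p$ error-free covariates, based on $N$ primary and $n\sim\lambda N$ external validation observations. The law of the covariates and surrogates ranges over a small nonparametric neighbourhood of a regular law that is ordinary smooth of order $a$. The regression function lies in a periodic Sobolev ball of order $s$, where $s>(d+p)/2$ and $sd\ge ap$. The response noise has bounded variance and unknown shape. The risk is an explicit constant times $N^{-2s/(2s+2a+d+p)}$, and it is attained by an estimator that uses only $s$ and $a$. The constant has a phase transition. If the Sobolev ball is small enough relative to the noise variance, validation data are asymptotically as good as knowledge of the error law exactly when $\lambda$ reaches a finite threshold. Otherwise no finite $\lambda$ suffices. We also find the exact risk when validation subjects may be selected sequentially by their observed covariates. In an example, sequential selection strictly beats every fixed smooth positive selection weight.

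**Keywords:** Ill-Posed Inverse Problem, Measurement Errors, Minimax Lower Bound, Pinsker Constant, Sequential Design, Validation Data

## 1. Introduction

Consider the regression model

$$Y=g(X,Z)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad E(\varepsilon^2\mid X,Z)\le\sigma^2, \tag{1}$$

where $X$ has $d\ge1$ components and $Z$ has $p\ge0$ components. The main study records a $d$-dimensional surrogate $W$ in place of $X$, and $Y$ is independent of $W$ given $(X,Z)$. The data are $N$ independent copies of $(Y,W,Z)$ and a separate validation sample of $n$ independent copies of $(X,W,Z)$. No equation linking $W$ to $X$ is given. We ask how small the risk of an estimator of $g$ can be, including the constant, and how much of this risk is due to the finite validation sample.

For finite-dimensional parameters, estimation and efficiency with validation or auxiliary samples are well understood [1]-[3]. For nonparametric $g$, Fan and Truong [4] found optimal rates under a known additive error law. Du, Zou and Wang [5] used validation data for a scalar covariate. Yin and Liu [6] treated model (1) by a series method. For $p=0$, $n\asymp N$ and ill-posedness of order $a$, they give the rate $N^{-s/(2s+2a+d)}$, without a lower bound.

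The problem is an inverse problem with an estimated operator. Optimal rates are known for instrumental regression [7] [8] and for operators observed in Gaussian noise [9] [10]. Exact constants go back to Pinsker [11], and are known for heteroscedastic regression [12] and for inverse problems with a known operator [13]. The closest efficiency result with an unknown operator is that of Cavalier and Hengartner [14], where the singular functions are known and only the singular values are noisy. We know of no published exact constant for the validation problem, in which the singular functions are unknown too.

We obtain this constant for periodic, sufficiently smooth $g$, globally over a Sobolev ball and locally around an ordinary smooth error law (conditions A1-A5 below). Its form has a simple explanation. The conditional variance $\operatorname{Var}\{g(X,Z)\mid W,Z\}$ acts as extra noise in both samples. A least favourable $g$ therefore divides its Sobolev norm between low frequencies, which create this noise, and high frequencies, which are hard to estimate. The first share vanishes in part of the parameter range, and there the validation sample costs nothing to first order.

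The extra noise varies with $(W,Z)$ in a way that depends on $g$. It therefore matters which subjects are validated. We prove a lower bound for all sequential selection rules and show that two stages suffice to approach it. The optimal weights have the square-root form of Neyman allocation, as in parametric two-phase studies [15] and in sequential design for regression without measurement error [16].

Section 2 defines the estimator and the sampling schemes. Section 3 states the bounds, Section 4 evaluates them in an example, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

Write $\bar X=(X,Z)$, $\bar W=(W,Z)$ and $\bar d=d+p$. Both vectors take values in the torus $\mathbb T=[0,1)^{\bar d}$. For $k=(k',k'')\in\mathbb Z^d\times\mathbb Z^p$, let $e_k(x)=\exp(2\pi i\,k\cdot x)$ and $\langle k\rangle=\max(1,2\pi|k|)$. The inner product of $L_2(\mathbb T)$ is $(\cdot,\cdot)$, and $\|\cdot\|$ denotes both its norm and the operator norm. Put

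$$\|\varphi\|_t^2=\sum_k\langle k\rangle^{2t}|(\varphi,e_k)|^2,\qquad \mathcal H_s=\{g\text{ real}:\|g\|_s^2\le Q\},\qquad De_k=\langle k'\rangle^ae_k .$$

If $P$ is the law of $(X,W,Z)$, let $f_P$ be the density of $\bar W$, and define

$$S_P\varphi(w)=E_P\{\varphi(\bar X)\mid\bar W=w\},\qquad T_P\varphi=f_P\,S_P\varphi .$$

Then $E(Y\mid\bar W)=S_Pg(\bar W)$. Set

$$\gamma=2a+d+p,\quad \rho=\frac{2s}{2s+\gamma},\quad \nu=N^{1/(2s+\gamma)},\quad l=\lceil\log N\rceil,\quad L=l\nu,$$

$$\mathcal L=\{k:\langle k'\rangle^a\langle k\rangle^s\le L^{s+a}\},\qquad \mathcal K=\{k+j:k\in\mathcal L,\ j\in\mathbb Z^{\bar d},\ |j|\le l\}.$$

Let $\Pi_{\mathcal L}$ and $\Pi_{\mathcal K}$ be the corresponding Fourier projections, and let $K_w=\sum_{j\in\mathcal K}\overline{e_j(w)}\,e_j$. The estimator is built in three steps.

**Pilot.** From the first $\lceil N/l\rceil$ primary and $\lceil n/l\rceil$ validation observations, compute the averages

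$$\hat m=\operatorname{ave}_i\,Y_iK_{\bar W_i},\qquad \hat T\varphi=\operatorname{ave}_j\,(\Pi_{\mathcal L}\varphi)(\bar X_j)K_{\bar W_j}.$$

Let $\tilde g=\hat T^+\hat m$, where $+$ denotes the Moore-Penrose inverse. This is a series estimator of the type in [6]. Let $\tilde M$ be the pilot regressogram of $Y$ on $\bar W$ over $l^{\bar d}$ equal cubes, with value zero on empty cubes.

**Correction.** Divide the rest of each sample into two equal halves, discarding one observation if necessary. From half $h=1,2$, compute

$$z^{(h)}=\tilde g+\hat T^+\Big[\operatorname{ave}_i\{Y_i-\tilde M(\bar W_i)\}K_{\bar W_i}-\operatorname{ave}_j\{\tilde g(\bar X_j)-\tilde M(\bar W_j)\}K_{\bar W_j}\Big], \tag{2}$$

and put $z=(z^{(1)}+z^{(2)})/2$.

**Shrinkage.** For $0\le j<l^2$, let a subscript $j$ denote projection on the block $j\nu/l<\langle k\rangle\le(j+1)\nu/l$. With $0/0=0$, put

$$\check g=z_0+\sum_{j=1}^{l^2-1}\frac{\max\{(z_j^{(1)},z_j^{(2)}),0\}}{\|z_j\|^2}\,z_j . \tag{3}$$

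The estimator $\hat g$ is the projection of $\check g$ on the $L_2$ ball of radius $l$.

**Remark 1.** The centring in (2) follows efficient estimation from combined samples [2] [3]. Rule (3) is a split-sample form of blockwise shrinkage [12] [13]. The estimator does not use $Q$, $\sigma$ or the error law, apart from its order $a$.

We also allow validation subjects to be selected by their value of $\bar W$. Under a bounded weight $\omega\ge0$ with $\int\omega>0$, a validation observation has law proportional to $\omega(\bar W)\,dP$. Its response is not observed. There are three schemes.

- *Random* validation uses $\omega=1$, as in [6].
- A *fixed* design uses one smooth positive $\omega$ throughout.
- A *sequential* design chooses each weight from the primary sample and all earlier validation observations.

Our two-stage procedure draws the pilot validation sample at random, and the remainder with a weight $\hat\omega$ computed from the pilot. A further $\lceil N/l\rceil$ primary observations are set aside to compute $\hat\Omega=\operatorname{ave}_i\hat\omega(\bar W_i)$. Each validation term in (2) is then multiplied by $\hat\Omega/\hat\omega(\bar W_j)$.

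## 3. Theoretical Properties

Fix a reference law $P_0$, and write $f,S,T$ for $f_{P_0},S_{P_0},T_{P_0}$. Let

$$\chi(w,k')=E_{P_0}\big[\exp\{2\pi i\,k'\cdot(X-W)\}\mid\bar W=w\big].$$

The numbers $a,Q,\sigma$ are positive, and we impose the following conditions.

**A1.** The density $f$ is positive and infinitely differentiable.

**A2.** The functions $\langle k'\rangle^a\chi(\cdot,k')$ form a bounded subset of $C^\infty(\mathbb T)$. There is a continuous, nowhere vanishing function $c$ on $\mathbb T\times\mathbb S^{d-1}$ such that
$$\sup_w|\langle k'\rangle^a\chi(w,k')-c(w,k'/|k'|)|\to0\quad\text{as }|k'|\to\infty .$$

**A3.** The operator $B=TD$ has a bounded inverse on $L_2(\mathbb T)$.

**A4.** $s>(d+p)/2$ and $sd\ge ap$.

**A5.** $n/N\to\lambda\in(0,\infty)$.

Condition A2 is ordinary smoothness, with an error law that may depend on $w$. Condition A3 is a two-sided form of mild ill-posedness.

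For example, let $U$ have nonzero Fourier coefficients that are asymptotic to $\langle k'\rangle^{-a}$ times a continuous nonvanishing function of $k'/|k'|$. Then A1-A3 hold for $W=X+U$ modulo one, if $U$ is independent of $\bar X$ and $\bar X$ has a smooth positive density $f_{\bar X}$. Indeed, $B$ is an invertible Fourier multiplier times $D^{-1}f_{\bar X}D$, and Lemma 1 applies. They also hold under A1 for the Berkson model $X=W+U$ with $U$ independent of $\bar W$, because $S$ is then diagonal.

The constant depends on the error law, so we work in the neighbourhood

$$\mathcal P(\delta)=\{P\ll P_0:\ \|dP/dP_0-1\|_\infty\le\delta,\ \ \|(T_P-T)D\|\le\delta\}.$$

Its members need not satisfy A1 or A2. The *maximal risk* of a procedure is the supremum of its mean integrated squared error over $g\in\mathcal H_s$, $P\in\mathcal P(\delta)$ and all noise laws in (1). Let $R_N(\delta)$, $R_N^\omega(\delta)$ and $R_N^{\rm seq}(\delta)$ be its infima under the three schemes. The last infimum is also taken over designs. Let $R_N^{\rm or}$ be the minimax risk of an oracle who knows that $P=P_0$.

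Let $V_g=S(g^2)-(Sg)^2$ be the conditional variance of $g(\bar X)$ given $\bar W$. Define

$$\mu(w)=\frac{1}{(2\pi)^{\bar d}f(w)}\int_{\mathbb S^{\bar d-1}}\frac{|\vartheta'|^{2a}}{|c(w,\vartheta'/|\vartheta'|)|^2}\,d\vartheta,\qquad \mu_0=\int\mu .$$

Here $\vartheta'$ consists of the first $d$ coordinates, and $d\vartheta$ is surface measure, or counting measure if $\bar d=1$. Normalize fixed weights by $\int\omega f=1$. With suprema over real $g$ with $\|g\|_s\le1$, put

$$\begin{aligned}
\kappa&=\sup\int V_g\mu,\qquad\quad \kappa_\omega=\sup\int V_g\Big(1+\frac1{\lambda\omega}\Big)\mu,\\
\kappa_{\rm seq}&=\sup\Big\{\int V_g\mu+\frac1\lambda\Big(\int\sqrt{V_g\mu f}\Big)^2\Big\}.
\end{aligned}\tag{4}$$

For random validation, $\kappa_\omega=(1+1/\lambda)\kappa$. Finally, let

$$\Phi(y)=C_*\max_{0\le Q_0\le Q}(Q-Q_0)^{1-\rho}(\sigma^2\mu_0+yQ_0)^\rho,\qquad C_*=\frac{\gamma+2s}{\gamma}\Big\{\frac{s}{(\gamma+s)(\gamma+2s)}\Big\}^\rho .$$

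**Theorem 1.** *Under A1-A5, for every $\delta>0$ and every fixed design $\omega$,*

$$\liminf N^\rho R_N^\omega(\delta)\ge\Phi(\kappa_\omega),\quad \liminf N^\rho R_N^{\rm seq}(\delta)\ge\Phi(\kappa_{\rm seq}),\quad \liminf N^\rho R_N^{\rm or}\ge\Phi(\kappa).$$

**Theorem 2.** *Assume A1-A5, and take maximal risks over $\mathcal P(\delta_N)$ for an arbitrary sequence $\delta_N\to0$.*

*(i) Under random validation, the maximal risk of $\hat g$ is at most $\{\Phi((1+1/\lambda)\kappa)+o(1)\}N^{-\rho}$.*

*(ii) For small fixed $\eta>0$, the two-stage procedure with*
$$\hat\omega=\big[\{\min(V_{\tilde g},1/\eta)+\eta\}\,\mu/f\big]^{1/2}$$
*has maximal risk at most $\{\Phi(\kappa_{\rm seq})+C\sqrt\eta+o(1)\}N^{-\rho}$, where $C$ does not depend on $\eta$.*

The design in (ii) uses the reference law, whereas the procedure in (i) does not.

To describe the phase transition, put $\kappa_c=\gamma\sigma^2\mu_0/(2sQ)$. The maximizing $Q_0$ in $\Phi(y)$ is zero for $y\le\kappa_c$, and is $\rho Q(1-\kappa_c/y)$ otherwise. Hence

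$$\frac{\Phi(y)}{\Phi(0)}=\begin{cases}1,&y\le\kappa_c,\\ (1-\rho)(y/\kappa_c)^\rho+\rho\,(y/\kappa_c)^{\rho-1},&y>\kappa_c.\end{cases}\tag{5}$$

**Corollary 1.** *Assume A1-A5.*

*(i) $N^\rho R_N^{\rm or}\to\Phi(\kappa)$. As $\delta\downarrow0$, the upper and lower limits in $N$ of $N^\rho R_N(\delta)$ both tend to $\Phi((1+1/\lambda)\kappa)$. Those of $N^\rho R_N^{\rm seq}(\delta)$ both tend to $\Phi(\kappa_{\rm seq})$.*

*(ii) If $\kappa<\kappa_c$, random validation has the same constant as the oracle if and only if*
$$\lambda\ge\lambda_*=\frac{\kappa}{\kappa_c-\kappa}.$$
*If $\kappa\ge\kappa_c$, its constant is strictly larger for every finite $\lambda$.*

**Remark 2.** The index $r$ of [6] corresponds to $s+a$. For $p=0$, $N^{-\rho/2}$ is the rate in their Corollary 1(i), so that exponent cannot be improved in the present setting. For $p\ge1$, their Theorem 2 has exponent $s/\{2r+d+p+dp/(2r)\}$, while $\rho/2=s/(2r+d+p)$ is larger. Their statement concerns a fixed $z$. Ours integrates over $z$ and assumes joint smoothness, so the two statements are not nested.

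## 4. Numerical Properties

We evaluate the limits in one case. The numbers come from (5), not from simulation.

**Example.** Let $d=1$, $p=0$ and $s\ge1$. Let $X$ be uniform and $W=X+U$ modulo one, where $U$ is an independent Laplace variable with scale $\beta$. Then

$$\chi_k=\{1+(2\pi\beta k)^2\}^{-1},\qquad a=2,\qquad \mu=\mu_0=\beta^4/\pi,\qquad \int V_g=\sum_k(1-\chi_k^2)|(g,e_k)|^2 .$$

The map $y\mapsto1-(1+y)^{-2}$ is strictly concave and vanishes at zero. Hence $(1-\chi_k^2)/k^2$ strictly decreases in $|k|\ge1$. The maximizers in the definition of $\kappa$ are therefore the translates of $g_1(x)=\sqrt2(2\pi)^{-s}\cos2\pi x$, and

$$\frac{\kappa}{\kappa_c}=\frac{2sQ(1-\chi_1^2)}{5\sigma^2(2\pi)^{2s}} .$$

**Table 1.** Minimax constant under random validation, divided by $\Phi(0)$, for $s=2$.

| $\kappa/\kappa_c$ | $\lambda_*$ | $\lambda=1/20$ | $\lambda=1/5$ | $\lambda=1/3$ | $\lambda=1$ | Oracle |
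|---|---|---|---|---|---|---|
| 0.2 | 1/4 | 1.252 | 1.004 | 1 | 1 | 1 |
| 0.4 | 2/3 | 1.567 | 1.093 | 1.027 | 1 | 1 |
| 2 | none | 2.981 | 1.788 | 1.540 | 1.234 | 1.058 |

The example also separates fixed from sequential designs. If $(2\pi\beta)^2\ne2$, then

$$\kappa_{\rm seq}<(1+1/\lambda)\kappa\le\kappa_\omega\quad\text{for every fixed design }\omega. \tag{6}$$

To prove this, note that

$$V_{g_1}(w)=(2\pi)^{-2s}\{1-\chi_1^2+(\chi_2-\chi_1^2)\cos4\pi w\}.$$

Averaging over the translates of $g_1$ gives $\kappa_\omega\ge\kappa(1+\lambda^{-1}\int\omega^{-1})$, and $\int\omega^{-1}\ge1$ by Jensen's inequality.

For the strict inequality, the supremum defining $\kappa_{\rm seq}$ is attained, because the Sobolev ball is compact in the uniform norm. The Cauchy-Schwarz inequality gives $\kappa_{\rm seq}\le(1+1/\lambda)\kappa$. Equality would require a translate of $g_1$ with constant conditional variance. This means $\chi_2=\chi_1^2$, that is, $(2\pi\beta)^2=2$. This proves (6).

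Thus no fixed design improves on random validation here. Sequential selection strictly improves on all of them whenever $(2\pi\beta)^2\ne2$ and $(1+1/\lambda)\kappa>\kappa_c$.

## 5. Discussion

Under A1-A5, Theorems 1 and 2 determine the best possible first-order risk in the problem of [6], both by choice of estimator and by choice of validation subjects. The threshold $\lambda_*$ concerns the worst case over $\mathcal H_s$. It does not say that further validation is useless at a particular $g$.

The results concern periodic functions, unweighted integrated loss and known $s$ and $a$. The lower bound uses the fact that the shape of the response noise is unknown. We make no claim about the constant for a known noise distribution, or for supersmooth measurement errors.

## Appendix

Constants implied by $\lesssim$ do not depend on $N$. Note that $N^{-\rho}=\nu^{-2s}$. Put $J(F)=\int_0^\infty F(\xi)\xi^{\gamma-1}d\xi$, and let $\ell_\Lambda(\xi)=\{1-(\xi/\Lambda)^s\}_+$ be Pinsker's filter. If $Q',\mathcal E>0$ and $\Lambda^{2s+\gamma}=Q'(\gamma+s)(\gamma+2s)/(s\mathcal E)$, direct integration gives

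$$\mathcal E J\Big(\frac{\xi^{2s}\ell_\Lambda}{1-\ell_\Lambda}\Big)=Q',\qquad \mathcal EJ(\ell_\Lambda)=Q'\Lambda^{-2s}+\mathcal EJ(\ell_\Lambda^2)=C_*Q'^{\,1-\rho}\mathcal E^\rho. \tag{7}$$

For an operator $A$, let $[A]_j=\sup_k|(Ae_k,e_{k+j})|$, so that $\|A\|\le\sum_j[A]_j$. Let $\mathcal A$ be the class of operators for which $[A]_j$ decays faster than every power of $|j|$. Equivalently, $Ae_k=e_kA_k$ with $\{A_k\}$ bounded in $C^\infty$.

We say that $A\in\mathcal A$ has *symbol* $b$ if $b$ is continuous on $\mathbb T\times\mathbb S^{d-1}$ and $\|A_k-b(\cdot,k'/|k'|)\|_\infty\to0$ as $|k'|\to\infty$, uniformly in $k''$. The functions $b(\cdot,\vartheta)$ are then bounded in $C^\infty$. By dominated convergence, it suffices to check the limit for each Fourier coefficient. Multiplication by a smooth function has that function as its symbol. By A1 and A2, $B\in\mathcal A$ has symbol $fc$.

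The following lemma collects standard facts of symbolic calculus. For closure under inversion, compare [17].

**Lemma 1.** *(a) The class $\mathcal A$ is closed under products, adjoints, inversion of elements that are invertible on $L_2$, and conjugation by the multipliers $\langle k\rangle^t\langle k'\rangle^{t'}$.*

*(b) These operations give the symbols $b_1b_2$, $\bar b$, $1/b$ (for nonvanishing $b$) and $b$, respectively.*

*(c) Let $A$ have symbol $b$, and let $F$ be real, continuous and compactly supported on $[0,\infty)$. Then, uniformly in $w$,*

$$\nu^{-\gamma}\Big\|\sum_kF\Big(\frac{\langle k\rangle}\nu\Big)\langle k'\rangle^a\,\overline{e_k(w)}\,Ae_k\Big\|^2\to\frac{J(F^2)}{(2\pi)^{\bar d}}\int_{\mathbb S^{\bar d-1}}|\vartheta'|^{2a}\,|b(w,\vartheta'/|\vartheta'|)|^2\,d\vartheta .$$

*Proof.* We have $[A_1A_2]_j\le\sum_i[A_1]_{j-i}[A_2]_i$ and $[A^*]_j=[A]_{-j}$. Conjugation multiplies $(Ae_k,e_{k+j})$ by a factor that is $O(\langle j\rangle^{|t|+|t'|})$ and tends to one as $|k'|\to\infty$. For fixed $j$, the directions of $k'$ and $k'+j'$ differ by $o(1)$. Dominated convergence now proves (a) and (b) for these three operations.

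Let $\mathsf t_y$ denote translation by $y$. The Fourier coefficients of $y\mapsto\mathsf t_yA\mathsf t_{-y}$ are the diagonals of $A$, whose norms are the $[A]_j$. Thus $A\in\mathcal A$ exactly when this map is $C^\infty$ in operator norm, and inversion preserves that property. Expanding $1/b$ in its Fourier series gives $A\{e_k/b(\cdot,k'/|k'|)\}=e_k+o(1)$ in $L_2$. Applying $A^{-1}$ identifies its symbol.

For (c), write $F_k=F(\langle k\rangle/\nu)\langle k'\rangle^a$. The left side equals

$$\sum_je_j(w)\,\nu^{-\gamma}\sum_kF_kF_{k+j}(A^*Ae_k,e_{k+j}).$$

The $j$th term is $O([A^*A]_j)$, uniformly in $\nu$ and $w$. For fixed $j$, the inner sum is asymptotically a Riemann sum, since $A^*A$ has symbol $|b|^2$ and indices with bounded $k'$ are a vanishing fraction. Pass to the limit, sum over $j$, and use polar coordinates. □

By (a), elements of $\mathcal A$ are bounded for the norms $\|\cdot\|_t$ and $\|D\cdot\|_t$. Since $DS=Df^{-1}BD^{-1}$ is invertible in $\mathcal A$, we also have

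$$\|DS\varphi\|_t\asymp\|\varphi\|_t\quad\text{for every }t. \tag{8}$$

### Proof of Theorem 1

As in [9], we perturb the operator and the regression function together. We then apply a form of the van Trees inequality [18]. Let $\mathcal V(g)$ be the functional in (4) that belongs to the scheme considered. For the oracle, read $1/\lambda=0$ throughout and omit the validation sample.

**Step 1. Fixed ingredients.** Fix $\eta>0$ and a real trigonometric polynomial $g_0$ with $Q_0=\|g_0\|_s^2<Q$. Put

$$M_0=Sg_0,\qquad V=V_{g_0},\qquad \Gamma\varphi=S(g_0\varphi)-M_0S\varphi .$$

Then $\Gamma1=0$, $\Gamma g_0=V$ and $\|D\Gamma\varphi\|_t\lesssim\|\varphi\|_t$.

Let $q$ be the centred logistic density with variance $\sigma_1^2<\sigma^2$. Put $q_y(x)=q(y-g_0(x))$ and $\bar q_y=Sq_y$. Every derivative of $q$ is bounded by a multiple of $q$. Hence the families $q_y/q(y)$ and $\bar q_y/q(y)$, $y\in\mathbb R$, are bounded in $C^\infty$ and bounded away from zero.

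For a large $y_0$, define the smooth functions

$$M_1=\frac{\int_{-y_0}^{y_0}y\bar q_y\,dy}{\int_{-y_0}^{y_0}\bar q_y\,dy},\qquad \tau^2=\int_{-y_0}^{y_0}(y-M_1)^2\bar q_y\,dy,\qquad \psi_y=1_{\{|y|\le y_0\}}\frac{(y-M_1)\bar q_y}{\tau^2}.$$

They satisfy

$$\int\psi_y\,dy=0,\qquad\int y\psi_y\,dy=1,\qquad\int\psi_y^2/\bar q_y\,dy=\tau^{-2}, \tag{9}$$

and $\tau^2\to\sigma_1^2+V$ uniformly as $y_0\to\infty$.

For a fixed design, let $\omega$ be its weight. In the sequential case, take the smooth auxiliary weight

$$\omega=\Omega^{-1}\{(V+\eta)\mu/f\}^{1/2},\qquad \Omega=\int\{(V+\eta)\mu f\}^{1/2}.$$

The design actually used remains arbitrary. Put $v=\tau^2+V/(\lambda\omega)$ and $\mathcal E=\int v\mu$.

Finally, choose a continuous $\ell:(0,\infty)\to[0,1)$ with compact support such that

$$\mathcal E\,J\{\xi^{2s}\ell/(1-\ell)\}<Q-Q_0. \tag{10}$$

Write $\ell_k=\ell(\langle k\rangle/\nu)$. Sums below run over the $O(\nu^{\bar d})$ indices with $\ell_k>0$.

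**Step 2. A submodel.** Let $\{\phi_k\}$ be the real basis obtained by replacing each pair $e_{\pm k}$ with the normalized cosine and sine. Put $\theta_k=\{\ell_k/(1-\ell_k)\}^{1/2}\zeta_k$. The $\zeta_k$ are independent, with a common $C^1$ density supported on a compact interval, mean zero, variance one and Fisher information at most $1+\eta$. Define

$$r=\Big(\frac{v}{Nf}\Big)^{1/2}\sum_k\theta_k\phi_k,\qquad u=-\frac{r}{\lambda\omega v},\qquad h=S^{-1}r=\sum_k\theta_kh_k .$$

By (8), for $t\ge0$ and uniformly on the support of the prior,

$$\|h\|_t+\|Dr\|_t+\|Du\|_t\lesssim N^{-1/2}\nu^{t+a}|\theta|\lesssim\nu^{t-s}. \tag{11}$$

The first inequality holds for every coefficient vector $\theta$.

Fix $s_0\in(\bar d/2,s)$ and let $\alpha=\nu^{s_0-s}\to0$. Then $\|r\|_\infty+\|u\|_\infty\lesssim\alpha$. Define

$$dP_\theta/dP_0=1+u(\bar W)\{g_0(\bar X)-M_0(\bar W)\}.$$

Under $P_\theta$ the density of $\bar W$ is still $f$, and the conditional expectation operator is $S_\theta=S+u\Gamma$. The operator $\Gamma D$ is bounded by Lemma 1. Hence $P_\theta\in\mathcal P(\delta)$ for large $N$.

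To invert $S_\theta$, we use the product bounds

$$\begin{aligned}\|D(\varphi_1\varphi_2)\|&\lesssim\|D\varphi_1\|_{s_0}\|D\varphi_2\|,\\ \|D(\varphi_1\varphi_2)\|_t&\lesssim\|D\varphi_1\|_t\|D\varphi_2\|_{s_0}+\|D\varphi_1\|_{s_0}\|D\varphi_2\|_t,\qquad t\ge0 .\end{aligned}$$

These follow from Young's convolution inequality, because $\langle k'+j'\rangle^a\lesssim\langle k'\rangle^a\langle j'\rangle^a$, $\langle k+j\rangle^t\lesssim\langle k\rangle^t+\langle j\rangle^t$ and $\sum_k\langle k\rangle^{-2s_0}<\infty$. For $H=S^{-1}u\Gamma$ they give

$$\|H\varphi\|\lesssim\alpha\|\varphi\|,\qquad\|H\varphi\|_{s_0}\lesssim\alpha\|\varphi\|_{s_0},\qquad\|H\varphi\|_s\lesssim\|\varphi\|_{s_0}+\alpha\|\varphi\|_s .$$

Thus $H$ has norm $O(\alpha)$ both for $\|\cdot\|_{s_0}$ and for $\nu^s\|\cdot\|+\alpha^{-1}\|\cdot\|_{s_0}+\|\cdot\|_s$. By (11), $h$ is bounded in the latter norm. The Neumann series for $S_\theta^{-1}=(\mathrm{Id}+H)^{-1}S^{-1}$ therefore gives $\|S_\theta^{-1}\varphi\|_\infty\lesssim\|D\varphi\|_{s_0}$. It also shows that $g_\theta=g_0+S_\theta^{-1}r$ satisfies

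$$\nu^s\|g_\theta-g_0-h\|+\|g_\theta-g_0-h\|_s\lesssim\alpha. \tag{12}$$

Given $(X,W,Z)$, let $Y$ have density $y\mapsto q_{\theta,y}(\bar X)$, where

$$q_{\theta,y}=q_y+S_\theta^{-1}\big[(r+uV)\psi_y-u\,\Gamma q_y\big].$$

The correction term is uniformly $O(\alpha q(y))$. By (9), the bracket has integral zero in $y$ and first moment $r+uV-u\Gamma g_0=r$. For large $N$, $q_{\theta,y}$ is therefore a density with mean $g_\theta$ and variance $\sigma_1^2+O(\alpha)\le\sigma^2$. It depends on $\bar X$ only, so $Y$ is independent of $W$ given $\bar X$.

Since $r+uV=r\tau^2/v$, the density of $Y$ given $\bar W$ is exactly

$$S_\theta q_{\theta,y}=\bar q_y+r\tau^2\psi_y/v=\bar q_y\{1+O(\alpha)\}. \tag{13}$$

**Step 3. The prior concentrates on $\mathcal H_s$.** The operator $A=DB^{-1}(vf)^{1/2}D^{-1}$ has symbol $(v/f)^{1/2}/c$, and $h_k=N^{-1/2}\langle k'\rangle^aA\phi_k$. Put $\Xi(w)=\sum_k\ell_k\phi_k(w)h_k$. Since $\ell_k=\ell_{-k}$, this sum can be written in the complex basis. Lemma 1(c) then gives

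$$\nu^{2s}\|\Xi(w)\|^2\to J(\ell^2)\,v(w)\mu(w)\quad\text{uniformly in }w. \tag{14}$$

Let $F\ge0$ be continuous and vanish wherever $\ell$ does. Apply Lemma 1(c) with $\sqrt F$ to $A$ and to its conjugate by $\langle k\rangle^s$, and integrate over $w$. This gives

$$\nu^{2s}\sum_kF(\langle k\rangle/\nu)\|h_k\|^2\to\mathcal EJ(F),\qquad\sum_kF(\langle k\rangle/\nu)\|h_k\|_s^2\to\mathcal EJ(\xi^{2s}F). \tag{15}$$

Hence $E\|h\|_s^2$ tends to the left side of (10).

By (11), $\|h\|_s^2$ is a quadratic form in the bounded independent variables $\zeta_k$, with a matrix of operator norm $O(\nu^{-\bar d})$ and dimension $O(\nu^{\bar d})$. Its variance is therefore $O(\nu^{-\bar d})$. The Sobolev inner product of $g_0$ and $h$ tends to zero, because $g_0$ is a polynomial and $\|h\|\to0$. Now (10) and (12) give

$$\Pr(g_\theta\in\mathcal H_s)\to1. \tag{16}$$

**Step 4. The information inequality.** Take any procedure, with maximal risk $R$. Let $g^\circ$ be the projection of its estimate on the set of possible values of $g_0+h$. This set is compact and convex, with diameter $O(\nu^{-s})$. By (12) and (16), with expectation over both prior and data,

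$$E\|g^\circ-g_0-h\|^2\le\{\sqrt R+o(\nu^{-s})\}^2+o(\nu^{-2s}). \tag{17}$$

Let $\mathsf s_k$ be the derivative in $\theta_k$ of the log joint density of $\theta$ and the data, and put $\Upsilon=\sum_k\mathsf s_k\ell_kh_k$. The likelihood ratio is a polynomial in $\theta$ with bounded coefficients. Integration by parts gives $E\{(g^\circ-g_0-h,h_k)\mathsf s_k\}=\|h_k\|^2$. Expanding $\|g^\circ-g_0-h-\Upsilon\|^2\ge0$, we obtain

$$E\|g^\circ-g_0-h\|^2\ge2\sum_k\ell_k\|h_k\|^2-E\|\Upsilon\|^2. \tag{18}$$

Under any design, the law of a validation value $\bar W_j$ given the past does not depend on $\theta$, because $f$ does not. The contributions of successive observations to $\Upsilon$ are martingale differences given $\theta$. They are therefore orthogonal to each other and to the contribution of the prior. Their mean squared norms are as follows, with $o(1)$ uniform in $\theta$ and in the design.

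- The prior contributes at most $(1+\eta)\sum_k\ell_k(1-\ell_k)\|h_k\|^2$.
- By (9) and (13), each primary observation contributes $\{1+o(1)\}N^{-1}\int(\tau^2/v)(w)\|\Xi(w)\|^2dw$.
- Given $\bar W_j=w$, a validation observation contributes $\{1+o(1)\}N^{-1}\{V/(\lambda^2\omega^2vf)\}(w)\,\|\Xi(w)\|^2$.

Combining (14), (15), (17) and (18) gives

$$\liminf\nu^{2s}R\ge2\mathcal EJ(\ell)-(1+\eta)\mathcal EJ(\ell-\ell^2)-\mathcal E'J(\ell^2), \tag{19}$$

where

$$\mathcal E'=\int\tau^2\mu+\frac1\lambda\limsup\frac1n\sum_{j=1}^nE\,\frac{V\mu}{\omega^2f}(\bar W_j).$$

**Step 5. Conclusion.** Under a fixed design, $\bar W_j$ has density $\omega f$, so $\mathcal E'=\mathcal E$. The same equality holds for the oracle. In the sequential case, $V\mu/(\omega^2f)\le\Omega^2$ everywhere. Thus $\mathcal E'\le\int\tau^2\mu+\Omega^2/\lambda$ for every design.

Let $y_0\to\infty$, $\sigma_1\uparrow\sigma$ and $\eta\downarrow0$. In each case, both $\mathcal E$ and the bound on $\mathcal E'$ tend to $\mathcal E_*=\sigma^2\mu_0+\mathcal V(g_0)$. Hence (19) gives the lower bound $\mathcal E_*J(\ell)$ for every $\ell$ that satisfies (10) with $\mathcal E_*$ in place of $\mathcal E$.

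Let $\ell$ increase to the filter $\ell_\Lambda$ of (7), with $Q'=Q-Q_0$ and $\mathcal E=\mathcal E_*$. The bound becomes

$$C_*(Q-Q_0)^{1-\rho}\{\sigma^2\mu_0+\mathcal V(g_0)\}^\rho .$$

The functional $\mathcal V$ is homogeneous of degree two and continuous in the uniform norm. Taking the supremum over $g_0$ proves all three statements. □

### Proof of Theorem 2

Choose $g=g_N$, $P=P_N$ and noise laws that nearly attain the maximal risk. Pass to a subsequence along which the normalized risk tends to its upper limit. By compactness, we may also assume that $g\to g_*\in\mathcal H_s$ uniformly. Put $Q_0=\|g_*\|_s^2$. Fatou's lemma gives

$$\sum_{\langle k\rangle>\nu/l}\langle k\rangle^{2s}|(g,e_k)|^2\le Q-Q_0+o(1). \tag{20}$$

Write $\preceq$ for inequality up to a constant times a power of $l$. We first prove (i).

**Step 1. The estimated operator.** The set $\mathcal L$ contains $\{\langle k\rangle\le L\}$, and $\langle k'\rangle\le L$ on $\mathcal L$. Since $ap\le sd$,

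$$\#\mathcal K\preceq\#\mathcal L\lesssim\sum_{\langle k'\rangle\le L}\big(L^{s+a}\langle k'\rangle^{-a}\big)^{p/s}\preceq\nu^{\bar d}.$$

Let $G$ be the event that every Fourier matrix entry of $\hat T$ is within $l^2N^{-1/2}$ of its mean. Hoeffding's inequality gives $\Pr(G^c)=O(N^{-2})$. Since $\|\hat g\|\le l$, the event $G^c$ contributes $o(\nu^{-2s})$ to the risk. From now on, expectations include the factor $1_G$. For large $N$ the final projection cannot increase the loss, so it suffices to treat $\check g$.

Put $\hat B=\hat TD$ and $B_P=T_PD$. On $G$, the Hilbert-Schmidt bound gives

$$\|\hat B-\Pi_{\mathcal K}B_P\Pi_{\mathcal L}\|^2\preceq\nu^{2a+2\bar d}/N=\nu^{\bar d-2s}. \tag{21}$$

Also,

$$\|\Pi_{\mathcal K}B_P\Pi_{\mathcal L}-B\Pi_{\mathcal L}\|\le\delta_N+\sum_{|j|>l}[B]_j\to0 .$$

By A3, $\hat B$ is therefore bounded below on the range of $\Pi_{\mathcal L}$. It follows that, uniformly on $G$,

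$$\hat T^+=D\hat B^+,\qquad \|\hat B^+\|\lesssim1,\qquad \|\hat B^+-(B\Pi_{\mathcal L})^+\|\to0 .$$

The vector $\{(B\Pi_{\mathcal L})^+\}^*e_k$ is the orthogonal projection of $(B^*)^{-1}e_k$ on the range of $B\Pi_{\mathcal L}$. By Lemma 1, the projection error is at most

$$\|B\|\,\|(\mathrm{Id}-\Pi_{\mathcal L})B^{-1}(B^*)^{-1}e_k\|\lesssim\langle k\rangle/L .$$

Thus, for each fixed $C$,

$$\sup_{\langle k\rangle\le C\nu}\|(\hat B^+)^*e_k-(B^*)^{-1}e_k\|\to0. \tag{22}$$

**Step 2. The pilot.** Let $g^{\mathcal L}=\Pi_{\mathcal L}g$. The definition of $\mathcal L$ gives

$$\|T_P(g-g^{\mathcal L})\|\lesssim\|D^{-1}(g-g^{\mathcal L})\|\lesssim L^{-s-a}.$$

Put $y=D^{-1}(\tilde g-g^{\mathcal L})=\hat B^+(\hat m-\hat Tg^{\mathcal L})$. The vector $\hat m-\hat Tg^{\mathcal L}$ has mean $\Pi_{\mathcal K}T_P(g-g^{\mathcal L})$. Its total variance is $O(l\,\#\mathcal K/N)$, because $EY^2$ and $\|g^{\mathcal L}\|_\infty$ are bounded. Therefore

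$$E\|y\|^2\preceq\nu^{-2s-2a},\qquad E\|\tilde g-g\|_\infty^2\lesssim\#\mathcal L\cdot L^{2a}E\|y\|^2+L^{\bar d-2s}\to0. \tag{23}$$

Next, $S_Pg$ converges uniformly to the continuous function $Sg_*$. Each regressogram cube has probability at least a constant times $l^{-\bar d}$. The expected sum over cubes of the squared stochastic errors is thus $\preceq1/N$, and empty cubes have negligible probability. Hence

$$E\|\tilde M-Sg_*\|_\infty^2\to0. \tag{24}$$

**Step 3. Mean and variance of the correction.** Let $E_1$ denote expectation given the pilot. The terms in $\tilde M$ cancel in the mean of (2), so

$$\bar z:=E_1z^{(h)}=\tilde g+\hat T^+\Pi_{\mathcal K}T_P(g-\tilde g).$$

Since $y=\hat B^+\hat By$,

$$D^{-1}(\bar z-g^{\mathcal L})=\hat B^+\big\{(\hat B-\Pi_{\mathcal K}B_P\Pi_{\mathcal L})y+\Pi_{\mathcal K}T_P(g-g^{\mathcal L})\big\}.$$

By (21) and (23), for some constant $C$,

$$E\|\bar z-g\|^2\lesssim l^C\nu^{\bar d-4s}+L^{-2s}=o(\nu^{-2s}). \tag{25}$$

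Put $\zeta^{(h)}=z^{(h)}-\bar z$ and $\zeta=z-\bar z$. For any $\varphi$, the variable $(\zeta,\varphi)$ is a difference of two independent centred averages. Their terms are the residuals in (2) times the conjugate of $\{(\hat T^+)^*\varphi\}(\bar W)$. By (1), (23), (24) and $\delta_N\to0$,

$$E_1|(\zeta,\varphi)|^2\le\frac1N\int|(\hat T^+)^*\varphi|^2(v_*+\Delta)f,\qquad v_*=\sigma^2+(1+1/\lambda)V_{g_*}. \tag{26}$$

Here $\Delta\ge0$ is a scalar that depends only on the pilot, and $E\Delta\to0$. In particular, the conditional covariance operators of $\zeta$ and $\zeta^{(h)}$ have norm $\preceq(1+\Delta)\nu^{-2s-\bar d}$.

**Step 4. The shrinkage.** Let $j\ge1$. Since $(z_j^{(1)},z_j^{(2)})\le\|z_j\|^2$, the coefficient in (3) minimizes $b^2\|z_j\|^2-2b(z_j^{(1)},z_j^{(2)})$ over $b\in[0,1]$. Up to a term free of $b$, this criterion equals $\|bz_j-\bar z_j\|^2-2b\,\mathcal R_j$, where

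$$\mathcal R_j=(\zeta_j,\bar z_j)+(\zeta_j^{(1)},\zeta_j^{(2)}).$$

For any numbers $b_j\in[0,1]$ with $b_0=1$, it follows that

$$\|\check g-\bar z\|^2\le\Big\|\sum_jb_jz_j-\bar z\Big\|^2+2\sum_{j\ge1}|\mathcal R_j|. \tag{27}$$

We have $\|\bar z_j\|\le\sqrt Q(\nu/l)^{-s}+\|\bar z-g\|$. The two halves are conditionally independent, and each block has $\preceq\nu^{\bar d}$ indices. The covariance bound and the Cauchy-Schwarz inequality give $E|\mathcal R_j|\preceq\nu^{-2s-\bar d/2}$. There are $l^2$ blocks, so the last term of (27) has mean $o(\nu^{-2s})$.

Fix $\Lambda>0$ and take $b_j=\ell_\Lambda(j/l)$. Let $b(k)$ be the resulting weight at frequency $k$, with $b(k)=0$ outside the blocks. For large $N$ these weights have the following properties.

- $1-b(k)\le\{\langle k\rangle/(\Lambda\nu)\}^s$ for all $k$.
- $b(k)=1$ for $\langle k\rangle\le\nu/l$, and $b(k)=0$ for $\langle k\rangle>(\Lambda+1)\nu$.
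- $b(k)=\ell_\Lambda(\langle k\rangle/\nu)+o(1)$ uniformly in $k$.

By (20) and (25), the squared-bias part of the first term on the right of (27) has mean at most $\{(Q-Q_0)\Lambda^{-2s}+o(1)\}\nu^{-2s}$.

The operator $(B^*)^{-1}$ has symbol $1/(f\bar c)$. By (22), (26) and convergence of Riemann sums, the variance part has mean at most

$$\frac1N\sum_kb(k)^2\langle k'\rangle^{2a}\,E\int|(\hat B^+)^*e_k|^2(v_*+\Delta)f=\Big\{J(\ell_\Lambda^2)\int v_*\mu+o(1)\Big\}\nu^{-2s}.$$

Choose $\Lambda$ as in (7), or let $\Lambda\downarrow0$ if $Q_0=Q$. Using (25) once more,

$$\limsup\nu^{2s}E\|\hat g-g\|^2\le C_*(Q-Q_0)^{1-\rho}\Big(\int v_*\mu\Big)^\rho. \tag{28}$$

Since $\int v_*\mu\le\sigma^2\mu_0+(1+1/\lambda)\kappa Q_0$, part (i) follows.

**Step 5. The two-stage design.** Take $\eta$ so small that $V_g\le1/\eta$ for all $g\in\mathcal H_s$. Steps 1 and 2 are unchanged. In Step 3, also condition on the observations used for $\hat\Omega$.

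The weight $\hat\omega$ is bounded above and below by positive constants. By (23), it converges uniformly in probability to $\omega_*=\{(V_{g_*}+\eta)\mu/f\}^{1/2}$. Put $\Omega_P=\int\hat\omega f_P$ and $\Omega_*=\int\omega_*f$. Given the original pilot, $\hat\Omega/\Omega_P-1$ has mean square $O(l/N)$.

The conditional mean of (2) acquires the extra term

$$(1-\hat\Omega/\Omega_P)\,\hat T^+\Pi_{\mathcal K}(T_P\tilde g-f_P\tilde M).$$

By (23) and (24), its mean squared norm is $O(L^{2a}l/N)=o(\nu^{-2s})$. Thus the conclusion of (25) still holds.

In the second moment of a validation term, the integrand is multiplied by $\hat\Omega^2/(\Omega_P\hat\omega)$. This factor is bounded and converges uniformly in probability to $\Omega_*/\omega_*$. Hence (26), Step 4 and (28) hold with

$$v_*=\sigma^2+V_{g_*}+\frac{\Omega_*V_{g_*}}{\lambda\omega_*}.$$

Finally,

$$\int v_*\mu\le\sigma^2\mu_0+\int V_{g_*}\mu+\Omega_*^2/\lambda\le\sigma^2\mu_0+\kappa_{\rm seq}Q_0+O(\sqrt\eta),$$

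uniformly in $g_*\in\mathcal H_s$. This proves (ii). □

### Proof of Corollary 1

Theorem 2 holds for every sequence $\delta_N\to0$. A diagonal argument therefore bounds $\lim_{\delta\downarrow0}\limsup_N$ of the normalized risks by the same constants. In the sequential case, let $\eta\downarrow0$. Theorem 1 supplies the reverse inequalities.

The oracle can simulate a validation sample of any size from $P_0$, and averaging over the simulation does not increase squared-error risk. Hence $\limsup N^\rho R_N^{\rm or}\le\Phi((1+1/\lambda)\kappa)$ for every $\lambda$. Letting $\lambda\to\infty$ completes (i).

For (ii), the conditional variances of $\cos2\pi k\cdot\bar X$ and $\sin2\pi k\cdot\bar X$ add up to $1-|\chi(\cdot,k')|^2$. This is positive for large $|k'|$, so $\kappa>0$. By (5), $\Phi$ is constant on $[0,\kappa_c]$ and strictly increasing afterwards. Therefore $\Phi((1+1/\lambda)\kappa)=\Phi(\kappa)$ exactly when $(1+1/\lambda)\kappa\le\kappa_c$. □
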